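\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\X}{\bm{X}}\newcommand{\Y}{\bm{Y}}\newcommand{\Z}{\bm{Z}}
\newcommand{\V}{\bm{V}}\newcommand{\M}{\bm{M}}
\newcommand{\bx}{\bm{x}}\newcommand{\by}{\bm{y}}\newcommand{\bk}{\bm{k}}
\newcommand{\bu}{\bm{u}}\newcommand{\bv}{\bm{v}}\newcommand{\br}{\bm{r}}
\newcommand{\bj}{\bm{j}}\newcommand{\be}{\bm{e}}
\newcommand{\bxi}{\bm{\xi}}\newcommand{\bkap}{\bm{\kappa}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}\newcommand{\N}{\mathbb{N}}

\begin{document}

\title{The number of states needed for coherent forecasting of bivariate INAR(1) processes with Beta prime random coefficients}
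\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fan and Wang (2024) compute coherent forecasts of their bivariate random coefficient INAR(1) process from a truncated transition matrix. The error of this method decreases at best polynomially in the number $N$ of states. In this paper, the error of the best $N$-state scheme is determined, with the exact constant in the exponent. We assume that the Beta prime parameters satisfy $\kappa_i=l+1-m_i>0$, and that the innovations have mass at zero and a finite mixed moment of order $(\kappa_1,\kappa_2)$. The smallest total variation error, averaged over the stationary distribution and maximized over the horizon, is then $\exp\{-(1+o(1))\pi(24\kappa_1\kappa_2N)^{1/4}\}$. The lower bound holds for all real matrices of rank $N$, and a latent Markov chain attains it. Moreover, the number of states needed to imitate a series of length $n$ has a sharp threshold at $(\log n)^4/(96\pi^4\kappa_1\kappa_2)$. Finally, bounds for $K$ components are derived. They differ by the lattice packing density of the cross-polytope.
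\end{abstract}

\section{Introduction}
Forecasts of counts should be distributions on the integers. Freeland and McCabe (2004) developed such coherent forecasts for the first-order integer-valued autoregressive (INAR(1)) process of Al-Osh and Alzaid (1987). The model has been extended in several directions. Zheng et al. (2007) allowed a random coefficient, Pedeli and Karlis (2011) introduced a bivariate version, and Yu et al. (2020) combined the two. Zhang et al. (2020) replaced binomial thinning by the modified negative binomial operator
\begin{equation}\label{op}
\alpha\diamond X=\sum_{j=1}^{X+1}G_j,
\end{equation}
where the $G_j$ are independent geometric variables on $\N_0$ with mean $\alpha$. Fan and Wang (2024) drew the coefficients in (\ref{op}) from Beta prime distributions and called the resulting bivariate model BRCMNBINAR(1).

Multi-step forecast distributions of such models are rarely explicit. The usual remedy is to restrict the transition matrix to finitely many states and take its powers, as in Yang et al. (2023) and Andrews and Balakrishna (2024). Fan and Wang (2024, Section 5) keep the $(M+1)^2$ states in $\{0,\dots,M\}^2$ and give no error bound. However, each component of their model is a branching process with immigration in a random environment, and such processes have power tails (Kesten et al. 1975; Basrak and Kevei 2020). Truncation therefore needs a power of $1/\varepsilon$ states to reach accuracy $\varepsilon$.

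We determine how far this can be improved. Under Assumption (A) below, which covers both innovation families of Fan and Wang (2024) and their whole stationarity region, the number of states that is necessary and sufficient for accuracy $\varepsilon$ is
\begin{equation}\label{main}
(1+o(1))\,\frac{\log^4(1/\varepsilon)}{24\,\pi^4\kappa_1\kappa_2},\qquad \varepsilon\to0.
\end{equation}
Here $\kappa_1,\kappa_2$ are the tail indices of the components, and accuracy means total variation averaged over the stationary distribution. The innovation distribution does not enter (\ref{main}), and allowing negative entries in the scheme does not lower it. We also locate the number of states at which a finite-state process becomes statistically indistinguishable from $n$ observations of the model.

The closest earlier results that we know belong to approximation theory. With one component and no innovations, the transition matrix is a weighted Hankel matrix. Widom (1966) found sharp root-exponential asymptotics for eigenvalues of Hankel matrices, and Beckermann and Townsend (2017) bounded singular values of related structured matrices. These results concern signed approximation in Hilbert space norms. They suggest a polylogarithmic number of states, but give neither a Markov chain nor the bivariate constant with dependent innovations. In statistics, Tauchen and Hussey (1991) built finite chains from quadrature rules, and Zhang and Wang (2018) studied the estimation of low-rank chains. Ma et al. (2025) studied how many components are needed to approximate a Gaussian mixture, using moment matching for the upper bound and a rank argument for the lower bound. Our proof has the same overall form. It also uses the trapezoidal rule for analytic functions (Stenger 1993; Trefethen and Weideman 2014) and the link between sampling lattices and packings (Petersen and Middleton 1962). We know of no earlier lower bound over all finite-state forecasting schemes for an INAR model.

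The rest of the paper is arranged as follows. Section \ref{S2} recalls the model and gives a latent representation. Section \ref{S3} treats coherent forecasting, and Section \ref{S4} treats the distribution of a whole series. Section \ref{S5} extends the bounds to $K$ components, and Section \ref{S6} concludes. All proofs are in the Appendix.

\section{The BRCMNBINAR(1) process and a latent representation}\label{S2}
The process $\X_t=(X_{1,t},X_{2,t})^T$ satisfies
\begin{equation}\label{model}
X_{i,t}=\alpha_{i,t}\diamond X_{i,t-1}+Z_{i,t},\qquad i=1,2,\quad t\in\N,
\end{equation}
where
\begin{enumerate}[(i)]
\item the $\alpha_{i,t}$ are independent, with densities $x^{m_i-1}(1+x)^{-m_i-l-1}/B(m_i,l+1)$ on $(0,\infty)$;
\item given the coefficients, all counting variables in (\ref{op}) are independent;
\item the vectors $\Z_t$ are independent with a common probability mass function $f_{\Z}$ on $\N_0^2$, and are independent of the coefficients and counting variables.
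\end{enumerate}
Put
\[
\kappa_i=l+1-m_i,\qquad d_i=l+1+m_i,\qquad D(\bx)=\prod_i(1+x_i)^{\kappa_i}.
\]

\noindent\textbf{Assumption (A).} $0<m_i<l+1$ for each $i$, $f_{\Z}(\bm0)>0$, and $E\,D(\Z_t)<\infty$.

\begin{remark}
The stationarity condition $E\alpha_{i,t}^2<1$ of Fan and Wang (2024) is equivalent to $\kappa_i>2$, while (A) requires $\kappa_i>0$. Their bivariate Poisson and bivariate negative binomial innovations satisfy the other two conditions.
\end{remark}

The transition matrix is $P(\bx,\by)=\sum_{\bk}p(\bx,\bk)f_{\Z}(\by-\bk)$, where $p(\bx,\bk)=\prod_ip_i(x_i,k_i)$ and
\begin{equation}\label{bnb}
p_i(x,k)=\frac{1}{B(m_i,l+1)}\,\frac{\Gamma(x+l+2)}{x!}\,\frac{\Gamma(k+m_i)}{k!}\,\frac{(x+k)!}{\Gamma(x+k+1+d_i)}
\end{equation}
is a Beta-negative binomial probability (Fan and Wang 2024, Proposition 2.1). The first proposition collects what we need about the stationary distribution. Inequalities between vectors are componentwise, and $\|\cdot\|_1$ is the $\ell^1$ norm.

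\begin{proposition}\label{P21}
Under (A), the process has a unique stationary distribution $\nu$. Let $\X\sim\nu$. There are constants $c,C>0$ and $\rho<1$ such that
\begin{enumerate}[(i)]
\item $E\,D(\X)^s<\infty$ for all $0<s<1$;
\item $\sum_{\bx}\nu(\bx)\|P^h(\bx,\cdot)-\nu\|_1\le C\rho^h$ for all $h\ge0$;
\item $\Pr(\X\ge\bx)\ge c/D(\bx)$ for all $\bx$;
\item for each $\delta>0$ there is $c_\delta>0$ with $\nu(\bx)\ge c_\delta D(\bx)^{-1-\delta}\prod_i(1+x_i)^{-1}$ for all $\bx$.
\end{enumerate}
\end{proposition}

From now on $\X_0\sim\nu$. The Beta-negative binomial distribution is symmetric in two of its parameters (Irwin 1968), here $x+1$ and $m_i$. Exchanging them gives a latent variable that separates the past from the future. For $v\in\R$, $x,k\in\N_0$ and $r\in\N$, let
\begin{gather*}
\varphi_i(x,v)=\frac{e^{(x+1)v}(1+e^v)^{-x-l-2}}{B(x+1,l+1)},\qquad
\beta_i(v,k)=\frac{\Gamma(m_i+k)}{\Gamma(m_i)\,k!}\,\frac{e^{kv}}{(1+e^v)^{m_i+k}},\\
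w_{i,r}(v)=\frac{(1+e^{-v})^{-r}(1+e^v)^{-d_i}}{B(r,d_i)}.
\end{gather*}
The functions $\varphi_i(x,\cdot)$ and $w_{i,r}$ are densities of logarithms of Beta prime variables, and $\beta_i(v,\cdot)$ is a negative binomial distribution. Write $\varphi(\bx,\bv)$, $\beta(\bv,\bk)$ and $w_{\br}(\bv)$ for the products over $i$, and let $\be$ be the vector of ones.

\begin{proposition}\label{P22}
We have $\varphi(\bx,\bv)\beta(\bv,\bk)=p(\bx,\bk)\,w_{\bx+\bk+\be}(\bv)$. Consequently,
\begin{equation}\label{latent}
P(\bx,\by)=\int\varphi(\bx,\bv)\,\big(\beta(\bv,\cdot)*f_{\Z}\big)(\by)\,d\bv .
\end{equation}
\end{proposition}

The conditional distribution of $\alpha_{i,t}$ given two large consecutive counts is very concentrated. In contrast, $w_{i,r}$ stays smooth for all $r$: its characteristic function is bounded in modulus by $|\Gamma(d_i+\ii\xi)|/\Gamma(d_i)$. This is why we discretize $\bv$.

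\section{Coherent forecasting with finitely many states}\label{S3}
An \emph{$N$-state scheme} consists of a probability vector $\bm a(\bx)\in\R^N$ for every $\bx$, an $N\times N$ stochastic matrix $\bm T$, and probability mass functions $b_1,\dots,b_N$ on $\N_0^2$. Its $h$-step-ahead forecast distribution is
\[
Q_h(\bx,\by)=\bm a(\bx)^T\bm T^{h-1}\bm b(\by),\qquad \bm b=(b_1,\dots,b_N)^T .
\]
Truncation with renormalized rows is of this form, and so is aggregation of the counts into $N$ cells. For any real matrix $Q$ indexed by $\N_0^2\times\N_0^2$, define
\[
\mathrm{err}_h(Q)=\sum_{\bx}\nu(\bx)\,\|P^h(\bx,\cdot)-Q(\bx,\cdot)\|_1 .
\]
We study
\[
\mathcal R_N=\inf_{N\text{-state schemes}}\ \sup_{h\ge1}\mathrm{err}_h(Q_h),\qquad
\mathcal R_N^{\rm lin}=\inf_{\operatorname{rank}Q\le N}\mathrm{err}_1(Q).
\]
The second infimum allows negative entries and concerns only one step, so $\mathcal R_N^{\rm lin}\le\mathcal R_N$. The model parameters are fixed, and the schemes may depend on them.

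\subsection{Truncation and aggregation}
The usual methods cannot do better than a polynomial rate.

\begin{proposition}\label{P31}
Assume (A) and let $\kappa_*=\min(\kappa_1,\kappa_2)$. The following bounds hold uniformly in $Q$ as $N\to\infty$.
\begin{enumerate}[(i)]
\item If all rows of $Q$ vanish outside $\{0,\dots,M\}^2$ and $N=(M+1)^2$, then $\mathrm{err}_1(Q)\ge cN^{-\kappa_*/2}$.
\item If all rows of $Q$ vanish outside one set of $N$ points, then $\mathrm{err}_1(Q)\ge N^{-\kappa_*-o(1)}$.
\item If $Q$ has at most $N$ distinct rows, then $\mathrm{err}_1(Q)\ge N^{-l-3-o(1)}$.
\end{enumerate}
\end{proposition}

\subsection{The optimal error}
The next theorem is our main result. It is equivalent to (\ref{main}).

\begin{theorem}\label{T31}
Under (A), as $N\to\infty$, both $\mathcal R_N$ and $\mathcal R_N^{\rm lin}$ are of the form
\[
\exp\Big\{-(1+o(1))\,\pi\,(24\,\kappa_1\kappa_2N)^{1/4}\Big\}.
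\]
\end{theorem}

The constant can be explained informally as follows. Counts of sizes about $e^{u_1},e^{u_2}$ have probability about $e^{-\kappa_1u_1-\kappa_2u_2}$. One step of the process damps an oscillation of frequency $(\xi_1,\xi_2)$ in the log counts by about $e^{-\pi|\xi_1|-\pi|\xi_2|}$. The oscillations that matter at accuracy $\varepsilon$ thus fill the region
\[
u_1,u_2\ge0,\qquad \kappa_1u_1+\kappa_2u_2+\pi|\xi_1|+\pi|\xi_2|\le\log(1/\varepsilon).
\]
Its volume divided by $(2\pi)^2$ is (\ref{main}). The lower bound constructs that many nearly biorthogonal test functions. The upper bound replaces the integral in (\ref{latent}) by a sum over checkerboard lattices, which become coarser as $\kappa_1v_1+\kappa_2v_2$ grows. Positivity costs nothing at leading order because the sets $\{|\xi_1|+|\xi_2|\le R\}$ tile the plane.

\begin{remark}
The nodes and weights of the construction do not depend on $f_{\Z}$. The distribution $\nu$ is used only in a final correction, which makes the error uniform in $h$. If one simply normalizes the rows instead, the error at horizon $h$ is at most $h$ times a quantity of the form in Theorem \ref{T31}; see (\ref{tele}). The number $N$ is the size of the matrix to be powered, and does not measure the cost of forming it. The term $o(1)$ may decrease slowly, so (\ref{main}) is not a numerical rule for moderate $\varepsilon$.
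\end{remark}

\section{Imitating a series of length $n$}\label{S4}
We now ask how many states are needed before no test can detect the approximation. Call $\{\X_t\}$ an \emph{$N$-state process} if there are fixed distributions $b_1,\dots,b_N$ and random variables $S_t\in\{1,\dots,N\}$ such that, for $t\ge1$,
\[
\Pr(\X_t=\by\mid \X_0,S_0,\dots,\X_{t-1},S_{t-1})=b_{S_{t-1}}(\by).
\]
Nothing is assumed about $\X_0$ or about the dynamics of $S_t$, which may depend on time and on the whole past. The class contains all Markov chains on $N$ points and all hidden Markov models with $N$ states.

Let $\mathbb P_n$ be the distribution of $(\X_0,\dots,\X_n)$ under the stationary model (\ref{model}). Let
\[
\mathcal D(n,N)=\inf_{\mathbb Q_n}\ \sup_{A}|\mathbb P_n(A)-\mathbb Q_n(A)|,
\]
where $\mathbb Q_n$ ranges over the distributions of $(\X_0,\dots,\X_n)$ under $N$-state processes.

\begin{theorem}\label{T41}
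Assume (A) and put $N_n^*=(\log n)^4/(96\,\pi^4\kappa_1\kappa_2)$.
\begin{enumerate}[(i)]
\item If $\limsup N_n/N_n^*<1$, then $\mathcal D(n,N_n)\to1$. Moreover, there are events $A_n$ with $\mathbb P_n(A_n)\to1$ and $\mathbb Q_n(A_n)\to0$ uniformly over all $N_n$-state processes.
\item If $\liminf N_n/N_n^*>1$, then $\mathcal D(n,N_n)\to0$. This is achieved by processes in which $S_t$ is drawn from a probability vector $\bm a(\X_t)$.
\end{enumerate}
\end{theorem}

The test in (i) checks that an empirical matrix of lag-one moments has full rank. Such ranks are also used to estimate the order of a hidden Markov model (Leh\'ericy 2019).

\begin{remark}
In (ii), $\{S_t\}$ is a Markov chain, and given this chain the distribution of $\X_t$ depends on both $S_{t-1}$ and $S_t$. For ordinary hidden Markov models, where it depends on one state only, (i) still applies. We do not claim that its constant is sharp for that smaller class.
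\end{remark}

\section{Multivariate extension}\label{S5}
Model (\ref{model}), Assumption (A) and the quantities $\mathcal R_N$, $\mathcal R_N^{\rm lin}$, $\mathcal D(n,N)$ make sense for $i=1,\dots,K$. Write $|\bxi|_1=\sum_i|\xi_i|$ and
\[
\Theta_K=\frac{1}{(2K)!\,\pi^{2K}\kappa_1\cdots\kappa_K}.
\]
Fix a full-rank lattice $\mathcal L\subset\R^K$ whose nonzero points satisfy $|\bxi|_1\ge1$. The cross-polytopes of $\ell^1$ radius $1/2$ centred at its points form a packing of density $\Delta=1/(K!\det\mathcal L)$.

\begin{theorem}\label{T51}
Assume (A) for the model with $K\ge1$ components.
\begin{enumerate}[(i)]
\item As $N\to\infty$,
\[
\exp\{-(1+o(1))(N/\Theta_K)^{1/(2K)}\}\le\mathcal R_N^{\rm lin}\le\mathcal R_N\le\exp\{-(1+o(1))(\Delta N/\Theta_K)^{1/(2K)}\}.
\]
\item Put $N_n^*=2^{-K}\Theta_K(\log n)^{2K}$. The conclusions of Theorem \ref{T41}(i) hold if $\limsup N_n/N_n^*<1$. Those of Theorem \ref{T41}(ii) hold if $\liminf N_n/N_n^*>1/\Delta$.
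\end{enumerate}
\end{theorem}

For $K=1$ and $K=2$ one can take $\Delta=1$, and the bounds match. For $K=1$ the exponent is $\pi\sqrt{2\kappa_1N}$, which has the form familiar from Widom (1966). For $K=3$ one can take $\Delta=18/19$ (Minkowski 1904), so the number of states is determined within a factor $19/18$. We do not know the exact constant for $K\ge3$.

\section{Conclusions}\label{S6}
Under Assumption (A), the polynomial number of states required by truncation of the BRCMNBINAR(1) process can be reduced to $(1+o(1))\log^4(1/\varepsilon)/(24\pi^4\kappa_1\kappa_2)$, and no further. The corresponding threshold for imitating $n$ observations is $(\log n)^4/(96\pi^4\kappa_1\kappa_2)$. Both depend on the model only through the two tail indices. It remains open whether nonnegative schemes need asymptotically more states than signed ones when there are three or more components.

\section*{Appendix}
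Except for Proposition \ref{P31}, everything is proved for $K$ components. The positive constants $c,C$ may change from line to line. They depend only on the model, on $\mathcal L$ and on auxiliary parameters that have been fixed. The norm $\|\cdot\|$ of a finite matrix is its operator norm, and $\bkap=(\kappa_1,\dots,\kappa_K)^T$. For a large number $L$ we put
\[
\theta=\frac\pi2-\frac1L,\qquad \sigma=-\log\cos\theta,\qquad\text{so that}\quad 1\le e^{\sigma}\le2L .
\]

\medskip\noindent{\bf Proof of Proposition \ref{P21}.}

\textbf{Step 1: a drift condition.} Fix $0<s<1$ and put $s_i=s\kappa_i$. The function
\begin{equation}\label{mellin}
E\alpha_{i,t}^{z}=\frac{\Gamma(m_i+z)\Gamma(l+1-z)}{\Gamma(m_i)\Gamma(l+1)}
\end{equation}
is strictly convex on $(-m_i,l+1)$ and equals $1$ at $z=0$ and $z=\kappa_i$. Hence $E\alpha_{i,t}^{s_i}<1$.

By the law of large numbers, $(\alpha_{i,t}\diamond x)/(1+x)\to\alpha_{i,t}$ as $x\to\infty$. By Jensen's inequality, the conditional $z$th moment of this ratio is at most $C(1+\alpha_{i,t})^z$. Taking $z\in(s_i,l+1)$ gives uniform integrability, so $E(\alpha_{i,t}\diamond x)^{s_i}/(1+x)^{s_i}\to E\alpha_{i,t}^{s_i}$. For every $\eta>0$ we have $(y+y')^{s_i}\le(1+\eta)y^{s_i}+C_\eta y'^{\,s_i}$ for $y,y'\ge0$. It follows that, for some $\rho_0<1$,
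\[
E(1+\alpha_{i,t}\diamond x+k)^{s_i}\le\rho_0(1+x)^{s_i}+C(1+k)^{s_i},\qquad x,k\in\N_0 .
\]
Let $\mathcal V(\bx)=\prod_i\{A+(1+x_i)^{s_i}\}$ with $A\ge1$. Given $\Z_t$ and $\X_{t-1}$, the components of $\X_t$ are independent. Expanding the product and using $E\,D(\Z_t)^s<\infty$, we obtain
\[
\frac{P\mathcal V(\bx)}{\mathcal V(\bx)}\le\prod_i\frac{A+C'+\rho_0(1+x_i)^{s_i}}{A+(1+x_i)^{s_i}},
\]
where $C'$ does not depend on $A$. Each factor is at most $1+C'/A$, and the $i$th factor tends to $\rho_0$ as $x_i\to\infty$. Choose $A$ with $\rho_0(1+C'/A)^{K-1}<1$. Then $P\mathcal V\le\rho_1\mathcal V+C1_F$ for some $\rho_1<1$ and some finite set $F$.

Since $P(\bx,\bm0)>0$ for every $\bx$, the chain is $\psi$-irreducible and aperiodic, and $F$ is small. For such a chain, this drift condition gives a unique stationary distribution $\nu$, with $\sum\nu\mathcal V<\infty$ and $\|P^h(\bx,\cdot)-\nu\|_1\le C\mathcal V(\bx)\rho^h$ for some $\rho<1$ (Meyn and Tweedie 2009, Theorems 14.3.7 and 15.0.1). This proves (i) and (ii).

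\textbf{Step 2: tails.} By (\ref{bnb}), $p_i$ is reversible with respect to the summable weights
\[
\Gamma(x+m_i)/\Gamma(x+l+2)\asymp(1+x)^{-\kappa_i-1}.
\]
The stationary distribution of the model with $\Z_t\equiv\bm0$ is therefore the normalized product of these weights, and it satisfies (iii). Start this model and model (\ref{model}) at $\bm0$, with the same coefficients and counting variables. The second dominates the first at all times. Letting $t\to\infty$ proves (iii).

\textbf{Step 3: point probabilities.} Let $\gamma=\max_im_i/\kappa_i$ and $s=1/(1+\delta/\gamma)$. By (i) and Markov's inequality, $\Pr\{D(\X)>A\,D(\bx)^{1/s}\}\le CA^{-s}/D(\bx)$. For a large constant $A$, (iii) then shows that the event
\[
\X\ge\bx,\qquad D(\X)\le A\,D(\bx)^{1+\delta/\gamma}
\]
has probability at least $c/D(\bx)$. By (\ref{bnb}), $p_i(x,k)\asymp(1+x)^{l+1}(1+k)^{m_i-1}(1+x+k)^{-d_i}$. So on this event,
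\[
p(\X,\bx)\prod_i(1+x_i)\ge c\prod_i\Big(\frac{1+x_i}{1+X_i}\Big)^{m_i}\ge c\Big(\frac{D(\bx)}{D(\X)}\Big)^{\gamma}\ge c\,D(\bx)^{-\delta}.
\]
Now (iv) follows from $\nu(\bx)\ge f_{\Z}(\bm0)\,E\,p(\X,\bx)$.\hfill$\square$

\medskip\noindent{\bf Proof of Proposition \ref{P22}.}

By the definitions,
\[
\varphi_i(x,v)\beta_i(v,k)=\frac{\Gamma(m_i+k)}{\Gamma(m_i)\,k!}\,\frac{B(x+k+1,d_i)}{B(x+1,l+1)}\,w_{i,x+k+1}(v).
\]
The factor in front of $w_{i,x+k+1}$ equals (\ref{bnb}). Multiply over $i$, integrate over $\bv$, and convolve with $f_{\Z}$.\hfill$\square$

\medskip\noindent{\bf Proof of Proposition \ref{P31}.}

Assume $\kappa_*=\kappa_1$. If all rows of $Q$ vanish outside a set $F$, then $\mathrm{err}_1(Q)\ge\nu(F^c)$ by stationarity. Part (i) now follows from Proposition \ref{P21}(iii) with $\bx=(M+1,0)$.

By Proposition \ref{P21}(iv), each point $(j,0)$ with $0\le j\le2N$ has $\nu$-mass at least $N^{-1-\kappa_1-o(1)}$. A set of $N$ points misses at least $N$ of them, which proves (ii).

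In (iii), two points $(j,0)$ and $(k,0)$ with $j<k\le N$ have the same row of $Q$. Their rows of $P$ differ at $\by=\bm0$ by at least
\[
c\{p_1(j,0)-p_1(j+1,0)\}=c\,\frac{m_1\,p_1(j,0)}{j+1+d_1}\ge cN^{-m_1-1}.
\]
Hence $\mathrm{err}_1(Q)\ge N^{-2-\kappa_1-m_1-o(1)}=N^{-l-3-o(1)}$.\hfill$\square$

\medskip
The theorems rest on two lemmas. In both, $q=1$ is used for forecasting and $q=2$ for a whole series. We shall use the Dirichlet integral
\begin{equation}\label{vol}
\frac{1}{\pi^{2K}K!}\int_{[0,\infty)^K}\Big(\frac{(L-\bkap^T\bu)_+}{q}\Big)^Kd\bu=q^{-K}\Theta_KL^{2K}.
\end{equation}

\begin{lemma}\label{LA}
Assume (A) and let $q\in\{1,2\}$. As $L\to\infty$, there is a nonzero positive measure $\omega$ on $\R^K$, consisting of at most $(1+o(1))\Delta^{-1}q^{-K}\Theta_KL^{2K}$ atoms, such that the matrix
\[
\widetilde P(\bx,\by)=\int\varphi(\bx,\bv)\big(\beta(\bv,\cdot)*f_{\Z}\big)(\by)\,\omega(d\bv)
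\]
satisfies
\[
E\Big|\frac{\widetilde P(\X_0,\X_1)}{P(\X_0,\X_1)}-1\Big|^q\le e^{-L+o(L)} .
\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{LA}.}

\textbf{Step 1: a partition of unity.} Put $\lambda=L^{3/4}$, $I_0=(-\infty,\lambda)$, and $I_j=[j\lambda,(j+1)\lambda)$ for $j\ge1$. The function
\[
\chi_j(v)=\frac1{\sqrt{2\pi}}\int_{I_j}e^{-(y-v)^2/2}\,dy
\]
is entire, and $|\chi_j(v+\ii t)|\le e^{t^2/2}\chi_j(v)$ for real $v,t$. For $\bj\in\N_0^K$ let $I_{\bj}=\prod_iI_{j_i}$ and $\chi_{\bj}(\bv)=\prod_i\chi_{j_i}(v_i)$. Then $\chi_{\bj}(\bv)=\Pr(\bv+\bm G\in I_{\bj})$ for a standard normal vector $\bm G$, and $\sum_{\bj}\chi_{\bj}=1$.

Put $R_{\bj}=(L-\lambda\bkap^T\bj)/q$. Call $\bj$ \emph{active} if $R_{\bj}\ge1$. An active index is \emph{interior} if all $j_i\ge1$, and a \emph{boundary} index otherwise. For each active $\bj$ we construct a measure $\omega_{\bj}$ that replaces $\chi_{\bj}(\bv)\,d\bv$. All estimates are uniform in $\br\in\N^K$.

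\textbf{Step 2: lattice rules.} The function $w_{i,r}$ is analytic in $|\operatorname{Im}v|<\pi/2$ and decays exponentially at both ends of this strip. For real $v$ and $|t|\le\theta$,
\[
|1+e^{-v-\ii t}|\ge1+e^{-v-\sigma},\qquad |1+e^{v+\ii t}|\ge1+e^{v-\sigma}\ge e^{-2\sigma}(1+e^{v+\sigma}).
\]
Hence $|w_{i,r}(v+\ii t)|\le(2L)^{2d_i}w_{i,r}(v+\sigma)$. Move each line of integration to $\operatorname{Im}v_i=\pm\theta$. This bounds the Fourier transform of $w_{\br}\chi_{\bj}$ at $\bxi$ by
\[
L^Ce^{-\theta|\bxi|_1}\int w_{\br}(\bv)\chi_{\bj}(\bv-\sigma\be)\,d\bv .
\]
Let $\mathcal L^*=\{\bv:\bv^T\bxi\in\mathbb Z\text{ for all }\bxi\in\mathcal L\}$. For $1\le R\le L$, the lattice $(\pi^2/R)\mathcal L^*$ has $R^K/(\pi^{2K}K!\Delta)$ points per unit volume. Let $\mu_R$ put the reciprocal of this density on each of its points. By Poisson summation, the error of the rule $\mu_R$ is the sum of the Fourier transform over the nonzero points of $(2R/\pi)\mathcal L$. Since $2\theta R/\pi\ge\max(R-1,1/2)$,
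\[
\sum_{\bxi\in\mathcal L\setminus\{\bm0\}}e^{-(2\theta R/\pi)|\bxi|_1}\le Ce^{-R}.
\]
Therefore
\begin{equation}\label{rule}
\Big|\int w_{\br}\chi_{\bj}\,d\mu_R-\int w_{\br}\chi_{\bj}\,d\bv\Big|\le L^Ce^{-R}\int w_{\br}(\bv)\chi_{\bj}(\bv-\sigma\be)\,d\bv .
\end{equation}
The same argument without $\chi_{\bj}$ gives $\int w_{\br}\,d\mu_R\le L^C$. At sup-norm distance more than $2\sqrt L$ from $I_{\bj}$ we have $\chi_{\bj}\le e^{-2L}$. Deleting the atoms at such distances thus changes the first integral in (\ref{rule}) by at most $L^Ce^{-2L}$.

\textbf{Step 3: interior indices.} For interior $\bj$, let $\omega_{\bj}$ be $\chi_{\bj}\mu_{R_{\bj}}$ with these atoms deleted. A fundamental cell of the lattice has diameter at most $C$, so $\omega_{\bj}$ has at most
\[
(\lambda+4\sqrt L+C)^K\frac{R_{\bj}^K}{\pi^{2K}K!\Delta}
\]
atoms. On the cube $\prod_i[(j_i-1)\lambda,j_i\lambda]$ the integrand of (\ref{vol}) is at least $R_{\bj}^K$. The interior indices therefore contribute at most $(1+o(1))\Delta^{-1}q^{-K}\Theta_KL^{2K}$ atoms.

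\textbf{Step 4: boundary indices.} We claim that for each $i$ and $j\ge0$ there is a positive measure on $\R$, with $O(\lambda L)$ atoms, whose integral of $w_{i,r}$ is within $L^Ce^{-L}$ of $\int w_{i,r}\chi_j\,dv$ for all $r$. Apply Step 2 in one dimension with $\mathcal L=\mathbb Z$ and $R=L$. This proves the claim for $j\ge1$. For $j=0$ it leaves $O(\lambda L)$ atoms in $(0,\infty)$ and infinitely many in $(-\infty,0]$, which we now compress.

With $z=e^v/(1+e^v)$ we have $w_{i,r}(v)=z^{r-1}\cdot z(1-z)^{d_i}/B(r,d_i)$. Let $\mu$ be the image under $v\mapsto z$ of the measure $z(1-z)^{d_i}\chi_0(v)\mu_L(dv)$ on $(-\infty,0]$. It has infinite support, is concentrated on $(0,1/2]$, and has mass at most $C$. Replace $\mu$ by its Gaussian quadrature rule with $\lceil L\rceil$ nodes. The nodes lie in $(0,1/2)$ and the weights are positive. Divide the weights by $z(1-z)^{d_i}$ and return to the variable $v$. The contribution to the integral of $w_{i,r}$ is unchanged for $r\le2\lceil L\rceil$. For larger $r$, it is at most $Cr^{d_i}2^{-r}\le Ce^{-L}$ both before and after the replacement. This proves the claim.

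For a boundary index $\bj$, let $\omega_{\bj}$ be the product of these one-dimensional measures. Each exact one-dimensional integral is at most $1$, so
\[
\Big|\int w_{\br}\,d\omega_{\bj}-\int w_{\br}\chi_{\bj}\,d\bv\Big|\le L^Ce^{-L}.
\]
There are $O((L/\lambda)^{K-1})$ boundary indices. They contribute $O(\lambda L^{2K-1})=o(L^{2K})$ atoms. Hence $\omega=\sum_{\bj\text{ active}}\omega_{\bj}$ has the required size.

\textbf{Step 5: the total error.} There are at most $L^C$ active indices. By Steps 2--4,
\[
\Big|\int w_{\br}\,d\omega-1\Big|\le L^C\int w_{\br}(\bv)\Big\{e^{-L}+\sum_{\bj\text{ interior}}e^{-R_{\bj}}\chi_{\bj}(\bv-\sigma\be)+\sum_{\bj\text{ not active}}\chi_{\bj}(\bv)\Big\}d\bv .
\]
Put $U(\bv)=\sum_i\kappa_i(v_i+G_i)_+$. If $I_{\bj}$ contains $\bv+\bm G$ or $\bv-\sigma\be+\bm G$, then $R_{\bj}\ge(L-U(\bv))/q$. So each of the three terms in braces is at most $C\,E\,e^{-(L-U(\bv))_+/q}$.

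Now draw $\X_0\sim\nu$, then $\V$ from $\varphi(\X_0,\cdot)$, then $\Y$ from $\beta(\V,\cdot)$. Put $\X_1=\Y+\Z_1$, where $\Z_1$ and $\bm G$ are independent of each other and of these variables. By Proposition \ref{P22}, $(\X_0,\X_1)$ has the stationary distribution of two consecutive observations. By the same proposition, the conditional density of $\V$ given $(\X_0,\Y)$ is $w_{\br}$ with $\br=\X_0+\Y+\be$, and
\[
\frac{\widetilde P(\X_0,\X_1)}{P(\X_0,\X_1)}-1=E\Big[\int w_{\br}\,d\omega-1\,\Big|\,\X_0,\X_1\Big].
\]
Two applications of Jensen's inequality give, for every $0<s<1$,
\[
E\Big|\frac{\widetilde P(\X_0,\X_1)}{P(\X_0,\X_1)}-1\Big|^q\le L^CE\,e^{-(L-U(\V))_+}\le L^Ce^{-sL}E\,e^{sU(\V)}.
\]
Given $\X_0$, the variables $e^{V_i}$ are independent Beta prime variables with parameters $(X_{i,0}+1,l+1)$. Since $s\kappa_i<l+1$, we get $E[e^{sU(\V)}\mid\X_0]\le C\,D(\X_0)^s$. This is integrable by Proposition \ref{P21}(i). As $s<1$ is arbitrary, the lemma follows.\hfill$\square$

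\begin{lemma}\label{LB}
Assume (A) and let $q\in\{1,2\}$. As $L\to\infty$, there are $J=(1+o(1))q^{-K}\Theta_KL^{2K}$ pairs of finitely supported functions $f_j,g_j:\N_0^K\to\mathbb C$ such that
\begin{enumerate}[(i)]
\item the $J\times J$ matrix $\M$ with entries $M_{jk}=E\,f_j(\X_0)g_k(\X_1)$ satisfies $\|\M-\bm I\|\to0$;
\item $\max_j\|g_j\|_\infty\le e^{o(L)}$ and $\max_j\|f_j\|_\infty\le e^{L+o(L)}$;
\item if $q=2$, then $\max_jE|f_j(\X_0)|^2\le e^{L+o(L)}$.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof of Lemma \ref{LB}.}

Fix $0<\delta<\min(1,1/|\bkap|_1)$. We construct complex initial measures $F_j$ that one step of the process turns into Gaussian wave packets on the logarithmic scale.

\textbf{Step 1: wave packets and their duals.} Put $\tau=L^{1/4}$ and
\[
\psi_{u,\xi}(v)=e^{-(v-u)^2/2+\ii\xi(v-u)},\qquad \psi^*_{u,\xi}(v)=\frac{1\{|v-u|\le\tau/2\}}{\tau\,\psi_{u,\xi}(v)} .
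\]
Let $u,u'\in(\tau+1)\mathbb Z$ and $\xi,\xi'\in(2\pi/\tau)\mathbb Z$. If $u=u'$, then $\int\psi_{u,\xi}\psi^*_{u',\xi'}=1\{\xi=\xi'\}$. If $u\ne u'$, then $|v-u|\ge\tau/2+1$ on the support of $\psi^*_{u',\xi'}$, so the integral has modulus at most $e^{-\tau/2}$.

Let $j=1,\dots,J$ enumerate the points $(\bu,\bxi)\in(\tau+1)\mathbb Z^K\times(2\pi/\tau)\mathbb Z^K$ with
\begin{equation}\label{index}
\bu\ge\delta L\be,\qquad \bkap^T\bu+q\pi|\bxi|_1\le L .
\end{equation}
This region is a fixed polytope dilated by $L$. The lattice cells have diameter $o(L)$ and volume $(1+o(1))(2\pi)^K$. By (\ref{vol}),
\begin{equation}\label{count}
J=(1+o(1))\,q^{-K}\Theta_K\{(1-\delta|\bkap|_1)L\}^{2K}.
\end{equation}
Let $\psi_j$ and $\psi_j^*$ be the corresponding tensor products. Then
\begin{equation}\label{bio}
\Big|\int\psi_j\psi_k^*\,d\bv-1\{j=k\}\Big|\le e^{-\tau/2}.
\end{equation}
Define $g_k(\by)=\psi_k^*(\log(1+y_1),\dots,\log(1+y_K))$. Both $\psi_k^*$ and $g_k$ are bounded in modulus by $e^{K\tau^2/8}=e^{o(L)}$.

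\textbf{Step 2: geometric initial distributions.} In Steps 2--4 we fix one component $i$ and numbers $u\ge\delta L$ and $|\xi|\le L/\pi$. Let
\[
\gamma_v(x)=e^{-v}(1-e^{-v})^x,\qquad x\in\N_0 .
\]
For $v>0$ this is a geometric distribution. Let $X\sim\gamma_v$, and let $\mathcal E$ be an independent standard exponential variable. A geometric variable with mean $\alpha$ is a Poisson variable with random mean $\alpha\mathcal E$. A sum of $X+1$ independent copies of $\mathcal E$ is distributed as $e^v\mathcal E$. Hence $\alpha_{i,t}\diamond X$ is a Poisson variable with random mean $e^{v+W_i}$, where $W_i=\log(\alpha_{i,t}\mathcal E)$. By (\ref{mellin}),
\[
\Phi(\zeta):=E\,e^{-\ii\zeta W_i}=\frac{\Gamma(1-\ii\zeta)\Gamma(m_i-\ii\zeta)\Gamma(l+1+\ii\zeta)}{\Gamma(m_i)\Gamma(l+1)} .
\]

\textbf{Step 3: deconvolution.} The function $1/\Phi$ is entire. Put $T=4/\delta$. By Stirling's formula, $|1/\Phi(\zeta+\ii t)|\le C(1+|\zeta|)^Ce^{3\pi|\zeta|/2}$ for real $\zeta$ and $|t|\le T$. Define the entire function
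\[
H(z)=\frac1{\sqrt{2\pi}}\int_{\R}\frac{e^{\ii\zeta(z-u)-(\zeta-\xi)^2/2}}{\Phi(\zeta)}\,d\zeta .
\]
By Fubini's theorem,
\begin{equation}\label{deconv}
E\,H(v-W_i)=\psi_{u,\xi}(v),\qquad v\in\R .
\end{equation}
Move the line of integration to $\operatorname{Im}\zeta=\pm T$, with the sign of $v-u$. This gives
\begin{equation}\label{Hb}
|H(v+\ii t)|\le L^C\exp\{3\pi|\xi|/2-\xi t-T|v-u|\},\qquad v\in\R,\ |t|\le\pi/2 .
\end{equation}

\textbf{Step 4: the initial measure.} Let $F^0(x)=\int_\sigma^\infty H(v)\gamma_v(x)\,dv$. For $z=v+\ii t$ with $v\ge\sigma$ and $|t|\le\theta$, we have $e^{-v}\le\cos\theta\le\cos t$. Hence
\[
|1-e^{-z}|^2=1-2e^{-v}\cos t+e^{-2v}\le1-\frac{e^{-v}}{2L},
\]
and so $|\gamma_z(x)|\le e^{-v}\exp\{-xe^{-v}/(4L)\}$. It follows that
\begin{equation}\label{gb}
|\gamma_z(x)|\le\frac{CL}{1+x},\qquad \sum_{x\ge x_0}|\gamma_z(x)|\le CL\exp\Big\{-\frac{x_0e^{-v}}{4L}\Big\}\quad(x_0\ge0).
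\end{equation}
Deform the path defining $F^0$ into the segment from $\sigma$ to $\sigma\pm\ii\theta$ followed by the horizontal ray from that point, where the sign is that of $\xi$. By (\ref{Hb}) and $Tu\ge4L$, we have $|H|\le L^Ce^{-5L/2}$ on the segment. On the ray, $|H|\le L^Ce^{\pi|\xi|-T|v-u|}$. With (\ref{gb}) this gives
\begin{equation}\label{Fb}
|F^0(x)|\le\frac{L^Ce^{\pi|\xi|}}{1+x},\qquad \|F^0\|_1\le L^Ce^{\pi|\xi|}.
\end{equation}
Let $F(x)=F^0(x)1\{x\le e^{u+2\delta L}\}$. To bound $\|F-F^0\|_1$, use (\ref{gb}) separately on the segment, on the part $v\le u+\delta L$ of the ray, and on the rest of the ray. For large $L$ we obtain
\begin{equation}\label{cut}
\|F-F^0\|_1\le L^C\big(e^{-5L/2}+e^{L}\exp\{-e^{\delta L}/(4L)\}+e^{-3L}\big)\le e^{-2L}.
\end{equation}

\textbf{Step 5: the size of $f_j$.} For the $j$th point $(\bu,\bxi)$, let $H_j$, $F_j^0$ and $F_j$ be the tensor products over the components. Put $f_j=F_j/\nu$. On the support of $F_j$ we have $D(\bx)\le C\exp(\bkap^T\bu+2\delta|\bkap|_1L)$. Let $C_0=2+4|\bkap|_1$. By (\ref{Fb}) and Proposition \ref{P21}(iv), for large $L$,
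\begin{gather*}
\|f_j\|_\infty\le\exp\{\pi|\bxi|_1+\bkap^T\bu+C_0\delta L\},\\
E|f_j(\X_0)|^2\le\|f_j\|_\infty\|F_j\|_1\le L^C\exp\{2\pi|\bxi|_1+\bkap^T\bu+C_0\delta L\}.
\end{gather*}
By (\ref{index}), the first exponent is at most $(1+C_0\delta)L$. The same holds for the second when $q=2$.

\textbf{Step 6: the matrix $\M$.} We have $M_{jk}=\sum_{\bx}F_j(\bx)Pg_k(\bx)$. By (\ref{Fb}), (\ref{cut}) and $\pi|\bxi|_1\le L$, replacing $F_j$ by $F_j^0$ changes this by at most $e^{-L+o(L)}$.

Let $\Y(\bv)$ be the sum of $\Z_1$ and an independent vector of independent Poisson variables with means $e^{v_i}$. Put $\bar g_k(\bv)=E\,g_k(\Y(\bv))$. By Step 2, with independent $W_1,\dots,W_K$,
\[
\sum_{\bx}F_j^0(\bx)Pg_k(\bx)=\int_{[\sigma,\infty)^K}H_j(\bv)\,E\,\bar g_k(\bv+\bm W)\,d\bv .
\]
By (\ref{Hb}), the integral of $|H_j|$ outside $[\sigma,\infty)^K$ is at most $L^Ce^{3L/2-4L}$. Extending the integral to $\R^K$ and using (\ref{deconv}), we get
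\begin{equation}\label{Mjk}
\Big|M_{jk}-\int\psi_j\bar g_k\,d\bv\Big|\le e^{-L+o(L)}.
\end{equation}

It remains to replace $\bar g_k$ by $\psi_k^*$. Note that $|\psi_j|\le1$ and $\int|\psi_j|\le C$. The integral of $|\psi_j|$ outside $\{\bv\ge\delta L\be/2\}$ is at most $Ce^{-\delta^2L^2/8}$. Let $\bv\ge\delta L\be/2$ and $\epsilon=e^{-\delta L/8}$. Apply Chebyshev's inequality to the Poisson variable and Markov's inequality to $(1+Z_{i,1})^{\kappa_i}$. This gives
\[
\Pr\{|\log(1+Y_i(\bv))-v_i|>\epsilon\}\le C\epsilon^{-2}e^{-v_i}+C(\epsilon e^{v_i})^{-\kappa_i}\le Ce^{-cL}.
\]
On its supporting cube, $\psi_k^*$ has Lipschitz constant $e^{o(L)}$. Hence $|\bar g_k(\bv)-\psi_k^*(\bv)|\le e^{-cL+o(L)}$, unless $\bv$ is within sup-norm distance $\epsilon$ of the boundary of this cube. The exceptional set has volume $O(\epsilon\tau^{K-1})$. Altogether, $|\int\psi_j(\bar g_k-\psi_k^*)|\le e^{-cL+o(L)}$.

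With (\ref{bio}) and (\ref{Mjk}), every entry of $\M-\bm I$ has modulus at most $2e^{-\tau/2}$ for large $L$. Since $J=O(L^{2K})$, we conclude that $\|\M-\bm I\|\to0$.

These statements hold for each fixed small $\delta$, and $C_0$ does not depend on $\delta$. Letting $\delta\to0$ slowly enough as $L\to\infty$ in (\ref{count}) and Step 5 completes the proof.\hfill$\square$

\medskip\noindent{\bf Proof of Theorem \ref{T51}(i).}

\textbf{Step 1: lower bound.} Fix $0<\eta<1$ and define $L$ by $\Theta_KL^{2K}=(1+\eta)N$. Apply Lemma \ref{LB} with $q=1$. For large $N$ we have $J>N$ and $\|\M-\bm I\|\le1/2$. If $\operatorname{rank}Q\le N$, then the matrix $\M'$ with entries
\[
M'_{jk}=\sum_{\bx,\by}\nu(\bx)f_j(\bx)Q(\bx,\by)g_k(\by)
\]
is singular. Therefore
\[
\tfrac12\le\|\M-\M'\|\le J\max_{j,k}\|f_j\|_\infty\|g_k\|_\infty\,\mathrm{err}_1(Q)\le e^{L+o(L)}\,\mathrm{err}_1(Q).
\]
Since $\eta$ is arbitrary, the lower bound follows.

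\textbf{Step 2: a scheme that preserves $\nu$.} Now define $L$ by $\Theta_KL^{2K}=(1-\eta)\Delta N$, and apply Lemma \ref{LA} with $q=1$. Put $\Pi(\bx,\by)=\nu(\bx)P(\bx,\by)$ and $\widetilde\Pi(\bx,\by)=\nu(\bx)\widetilde P(\bx,\by)$. For large $N$, $\widetilde\Pi$ is a sum of at most $N-1$ nonnegative matrices of rank one, and $\varepsilon:=\|\widetilde\Pi-\Pi\|_1\le e^{-L+o(L)}$.

We correct the marginals by the rounding procedure of Altschuler et al. (2017). Scale down every row of $\widetilde\Pi$ whose sum exceeds $\nu(\bx)$ so that its sum equals $\nu(\bx)$. Then do the same for the columns. Each operation removes mass at most $\varepsilon$. The remaining row and column deficits $\nu_1,\nu_2\ge0$ have the same total mass $\varepsilon'\le3\varepsilon$. If $\varepsilon'>0$, add the matrix $\nu_1(\bx)\nu_2(\by)/\varepsilon'$.

The result has both marginals equal to $\nu$, is within $6\varepsilon$ of $\Pi$, and is a sum of at most $N$ nonnegative matrices of rank one. It can therefore be written as $\nu(\bx)Q(\bx,\by)$ with $Q(\bx,\by)=\sum_{j\le N}a_j(\bx)b_j(\by)$, where $\bm a(\bx)$ and the $b_j$ are probability distributions. Put $T_{jk}=\sum_{\by}b_j(\by)a_k(\by)$. This defines an $N$-state scheme with $Q_h=Q^h$, $\nu Q=\nu$ and $\mathrm{err}_1(Q)\le6\varepsilon$.

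\textbf{Step 3: all horizons.} For any stochastic matrix $Q$, the identities $Q^h-P^h=\sum_{j<h}P^j(Q-P)Q^{h-1-j}$ and $\nu P=\nu$ give
\begin{equation}\label{tele}
\mathrm{err}_h(Q^h)\le h\,\mathrm{err}_1(Q).
\end{equation}
Our $Q$ also preserves $\nu$, so both $\|Q^h(\bx,\cdot)-\nu\|_1$ and $\|P^h(\bx,\cdot)-\nu\|_1$ are nonincreasing in $h$. Let $h_0=\lceil L^2\rceil$. By (\ref{tele}) and Proposition \ref{P21}(ii),
\[
\sup_{h\ge1}\mathrm{err}_h(Q^h)\le6h_0\varepsilon+2C\rho^{h_0}\le e^{-L+o(L)} .
\]
Since $\eta$ is arbitrary, the upper bound follows.\hfill$\square$

\medskip\noindent{\bf Proof of Theorem \ref{T51}(ii).}

\textbf{Step 1: the test.} Suppose that $\limsup N_n/N_n^*<1$. Apply Lemma \ref{LB} with $q=2$ and $L=(1-3\eta)\log n$, where $\eta>0$ is so small that $J>N_n$ for large $n$. Define
\begin{gather*}
\widehat M_{jk}=\frac1n\sum_{t=1}^nf_j(\X_{t-1})g_k(\X_t),\qquad \Sigma_{j,t}=\sum_{s=1}^t|f_j(\X_{s-1})|^2,\\
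A_n=\Big\{\|\widehat{\M}-\bm I\|\le\tfrac12,\ \max_j\Sigma_{j,n}\le n^{2-\eta}\Big\}.
\end{gather*}

Under $\mathbb P_n$ and for large $n$, the summands of $\widehat M_{jk}$ have modulus at most $n$ and second moment at most $n^{1-2\eta}$. By the Cauchy--Schwarz inequality and Proposition \ref{P21}(ii), their covariance at lag $h$ has modulus at most $\min(n^{1-2\eta},Cn^2\rho^h)$. Hence $E|\widehat M_{jk}-M_{jk}|^2\le Cn^{-2\eta}\log n$. Also $E\,\Sigma_{j,n}\le n^{2-2\eta}$. Since $J=O((\log n)^{2K})$ and $\|\M-\bm I\|\to0$, Markov's inequality gives $\mathbb P_n(A_n)\to1$.

\textbf{Step 2: behaviour under an $N_n$-state process.} Put $b_s(g)=\sum_{\by}b_s(\by)g(\by)$ and
\[
M'_{jk}=\frac1n\sum_{t=1}^nf_j(\X_{t-1})\,b_{S_{t-1}}(g_k).
\]
Grouping the terms by the value of $S_{t-1}$ shows that $\operatorname{rank}\M'\le N_n<J$ on every sample path. Thus $\|\widehat{\M}-\M'\|\ge1/2$ on $A_n$. On $A_n$, the entries of $\widehat{\M}-\M'$ coincide with
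\[
\Xi_{jk}=\frac1n\sum_{t=1}^n1\{\Sigma_{j,t}\le n^{2-\eta}\}\,f_j(\X_{t-1})\{g_k(\X_t)-b_{S_{t-1}}(g_k)\}.
\]
The indicator depends only on $\X_0,\dots,\X_{t-1}$, so this is a sum of martingale differences. Hence $E|\Xi_{jk}|^2\le n^{-\eta}\|g_k\|_\infty^2$. It follows that
\[
\mathbb Q_n(A_n)\le4\sum_{j,k}E|\Xi_{jk}|^2\le n^{-\eta+o(1)},
\]
uniformly over all $N_n$-state processes.

\textbf{Step 3: above the threshold.} Suppose that $\liminf N_n/N_n^*>1/\Delta$. Apply Lemma \ref{LA} with $q=2$ and $L=(1+\eta)\log n$, where $\eta>0$ is so small that $\omega$ has at most $N_n$ atoms $\bv_j$ for large $n$. Put
\[
a_j(\bx)=\frac{\omega(\{\bv_j\})\varphi(\bx,\bv_j)}{\int\varphi(\bx,\bv)\,\omega(d\bv)},\qquad b_j=\beta(\bv_j,\cdot)*f_{\Z}.
\]
Start from $\X_0\sim\nu$, draw $S_t$ from $\bm a(\X_t)$, and draw $\X_{t+1}$ from $b_{S_t}$. Then $\{\X_t\}$ is a Markov chain whose transition matrix $Q$ is $\widetilde P$ with normalized rows.

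Normalizing a vector in $\ell^2$ at most doubles its distance from a unit vector, and $|\sqrt z-1|\le|z-1|$ for $z\ge0$. Therefore $\mathcal H(\bx)=\sum_{\by}\{Q(\bx,\by)^{1/2}-P(\bx,\by)^{1/2}\}^2$ satisfies
\[
n\,E\,\mathcal H(\X_0)\le4ne^{-L+o(L)}\to0 .
\]
Let $\zeta_t=\{Q(\X_{t-1},\X_t)/P(\X_{t-1},\X_t)\}^{1/2}-1$. Under $\mathbb P_n$ and given the past, $\zeta_t$ has mean $-\mathcal H(\X_{t-1})/2$ and second moment $\mathcal H(\X_{t-1})$. Hence $\sum_{t\le n}\zeta_t$ and $\sum_{t\le n}\zeta_t^2$ both tend to $0$ in probability. The likelihood ratio $d\mathbb Q_n/d\mathbb P_n=\prod_{t\le n}(1+\zeta_t)^2$ therefore tends to $1$ in $\mathbb P_n$-probability. The total variation distance equals $E(1-d\mathbb Q_n/d\mathbb P_n)_+$, which tends to $0$.\hfill$\square$

\medskip\noindent{\bf Proof of Theorems \ref{T31} and \ref{T41}.}

Take $K=2$ and $\mathcal L=\{((j+k)/2,(j-k)/2):j,k\in\mathbb Z\}$. Its dual $\mathcal L^*$ is the checkerboard lattice of integer points with even coordinate sum. The point of $\mathcal L$ indexed by $(j,k)$ has $\ell^1$ norm $\max(|j|,|k|)$, and $\det\mathcal L=1/2$. Thus $\Delta=1$. Since $\Theta_2=1/(24\pi^4\kappa_1\kappa_2)$, both theorems follow from Theorem \ref{T51}.\hfill$\square$

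\end{document}
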